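# Nested Polling and Delay Bounds for Wide Signal-Free Intersections with Many Directions of Travel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polling policies coordinate autonomous vehicles well where two lanes cross. We study what should replace them when $k$ pairwise non-parallel one-way roads, each $n$ lanes wide, overlap in one region. Vehicles drive straight, arrive as Poisson processes, and may queue without limit before they enter. We propose a nested polling policy. For every fixed load below capacity and all large $n$, it is collision-free, obeys the bounds on speed and acceleration, and has mean delay $O(n^{1-1/\lceil\log_2k\rceil})$. We then bound the delay of all policies from below. For equal loads sufficiently close to capacity, the optimal delay is $\Theta(n^{1/2})$ for three or four roads. For such loads and almost every choice of headings, it is $\Theta(n^{2/3})$ for eight roads and $n^{1-\Theta(1/\log k)}$ for $k\ge3$ roads. The last estimate remains valid if vehicles may also translate sideways.

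## I. Introduction

Fleets of warehouse robots, drones and self-driving cars often have to share one surface while travelling in different directions. A basic question is how much time they must lose to one another under the best possible coordination.

Miculescu and Karaman [1] gave performance guarantees for two crossing lanes. They treated the intersection as the server of a polling system. They showed that, with a long enough approach road, admitted vehicles with bounded acceleration wait no longer than the customers of that system. Platoons emerge as the way to save switchover time.

This reduction gives the whole intersection to one road at a time. If the roads are $n$ lanes wide, the switchover time is of order $n$, and so is the delay. Autonomous vehicles could instead pass between one another inside the intersection. In this paper we ask how much that can gain when traffic is heavy and comes from many directions.

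The polling approach has been developed further in [2], [3]. Reservation and slot systems were proposed in [4], [5], and periodic schedules for networks of conflict points in [6], [7]. Dasler and Mount [8] proved hardness results and delay bounds for axis-parallel crossings. Intersecting aircraft flows are analyzed in [9], [10]. Demaine et al. [11] obtained constant-factor guarantees on completion time for dense robot swarms. It is well known that *two* wide flows can cross in moving diagonal stripes, as pedestrians do spontaneously [12]. For three or more wide flows, we know of no earlier policy with sublinear delay up to capacity, and no lower bound for all policies that grows with the width.

Our first contribution is a policy that arranges the roads in a knockout tournament with $m=\lceil\log_2k\rceil$ rounds. Each match is a polling system with two queues, and each round runs on a much finer scale than the one before. Platoons thus consist of smaller platoons, which regroup by small changes of speed whenever their opponent changes. The mean delay is $O(n^{1-1/m})$ at every load below capacity.

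Our main result is that the cost of such a hierarchy is unavoidable. For equal loads sufficiently close to capacity, we obtain the following.

| Roads | Headings | Optimal mean delay |
|---|---|---|
| $k=3,4$ | any non-parallel | $\Theta(n^{1/2})$ |
| $k=8$ | almost all | $\Theta(n^{2/3})$ |
| $k\ge3$ | almost all | between orders $n^{1-1/(1+\lceil\log_5(k/2)\rceil)}$ and $n^{1-1/\lceil\log_2k\rceil}$ |

The lower bounds allow unlimited acceleration and advance knowledge of all arrivals. The required closeness to capacity comes from a compactness argument and is not explicit. We do not determine the exact exponent for $k=5,6,7$ or $k\ge9$.

The proof shows that a small delay leaves room for only a few stages of sorting between the uniform arrivals and the individual vehicles. For almost all headings, each stage reduces the effective number of directions present at a point by a bounded factor.

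Several ideas come from other fields. Nested stripes are known as laminates in the theory of microstructure, where their depth governs energy scaling laws [13], [14]. The three-wave resonances that we must control are those of trilinear compensated compactness [15]. We pass to a limit in the manner of Furstenberg [16]. We also use a reduction modulo one from tiling theory [17], [18], and an orthogonality argument of Abramov [19].

Section II defines the problem, Section III describes the policy, and Section IV states and derives the main results. Section V concludes. The technical proofs are in the appendix.

## II. Problem Definition

We choose units so that the vehicle length and the maximum speed both equal one. There are $k\ge2$ one-way roads with headings $u_i=(\cos\theta_i,\sin\theta_i)$, no two of them parallel. Road $i$ is a rectangle centered at the origin. It consists of $n$ adjacent lanes of width $w$ and length $2L$, where $L=\beta n$ and $\beta\ge w$ is a constant. Every road contains the disk of radius $nw/2$ about the origin.

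As in [1], a vehicle is an open $1\times w$ rectangle. The position $y(t)$ of its front bumper along its lane satisfies
$$0\le\dot y\le1,\qquad|\ddot y|\le a_{\max}.$$

Vehicles arrive during a period $[0,H]$ with $H\ge10L$. The arrivals to different lanes are independent Poisson processes, with rate $\rho_i>0$ for each lane of road $i$. An arriving vehicle joins an off-road queue of unlimited capacity. The policy later places it at $y=-L$, at any admissible speed, and it is removed at $y=L$.

**Definition II.1 (Safety).** A policy is *safe* if the vehicles on the roads are pairwise disjoint at all times.

**Definition II.2 (Delay).** The *delay* $D$ of a vehicle is the time from its arrival to its removal, minus $2L$. The *mean delay* $\bar D$ is the expected sum of all delays divided by the expected number of vehicles.

A typical point near the origin lies in one lane of each road, and every vehicle of that lane covers it for at least one time unit. Hence $\bar D$ can stay bounded as $H\to\infty$ only if $\sum_i\rho_i\le1$. We call this bound the *capacity*.

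We are interested in large $n$. Constants may depend on the headings, the loads, $k$, $w$, $\beta$ and $a_{\max}$, but never on $n$ or $H$.

## III. Control Policy

Throughout this section, $\sum_i\rho_i<1$. We construct moving slots on roads extended to the whole plane, and then assign vehicles to the slots.

### A. Polling with a moving boundary

For $i\ne j$, time $t$ and position $x\in\mathbb R^2$, define
$$\psi_{ij}(t,x)=t-\frac{(u_i+u_j)\cdot x}{1+u_i\cdot u_j},\qquad\kappa=\max_{i\ne j}|\nabla_x\psi_{ij}|.$$
Along a path with velocity $vu_i$ or $vu_j$, the function $\psi_{ij}$ changes at rate $1-v$. At full speed it is therefore constant for vehicles of both roads. If the two roads take turns in the variable $\psi_{ij}$, rather than in $t$, they cross safely with a switchover cost independent of $n$. This is the stripe pattern mentioned above.

### B. The tournament, cells and blocks

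Let $m=\lceil\log_2k\rceil$. For $0\le s\le m$, the *level-$s$ group* of road $i$ is
$$\mathcal G_s(i)=\{j:\lceil j/2^s\rceil=\lceil i/2^s\rceil\}.$$
The *opponents* of $i$ in round $s\ge1$ are the roads in $\mathcal G_s(i)\setminus\mathcal G_{s-1}(i)$. If there are any, they form one group of level $s-1$. The *share* of $i$ in this round is
$$\alpha_{i,s}=\sum_{j\in\mathcal G_{s-1}(i)}\rho_j\Big/\sum_{j\in\mathcal G_s(i)}\rho_j .$$
The shares of two opponents add up to one, and $\prod_s\alpha_{i,s}=\rho_i/\sum_j\rho_j>\rho_i$.

The policy has three integer parameters $G$, $A$ and $R$. Only $R$ will depend on $n$. Define length scales by
$$\lambda_m=1,\qquad\lambda_s=G^3A^{m-s}R\,\lambda_{s+1}\quad(1\le s<m).\tag{1}$$
At level $s$ we use the following objects.

- A *column* consists of $G^2\lambda_s$ adjacent lanes of one road. Columns are fixed, and those of level $s+1$ subdivide those of level $s$.
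- A *cell* is a moving piece of a column, of length $G^4\lambda_s$.
- A *block* is a moving piece of a cell, of length $G\lambda_s$ and full column width.
- For opponents $i,j$ in round $s$, we cut the range of $\psi_{ij}$ into alternating intervals of lengths $\alpha_{i,s}G^3\lambda_s$ and $\alpha_{j,s}G^3\lambda_s$. These are *owned* by $i$ and $j$, respectively.

A *formation* in a level-$s$ cell of road $i$ is a placement of
$$K_{i,s}=\lfloor\alpha_{i,s}G^3-C_0G^2\rfloor$$
blocks at distance at least $\lambda_s$ from one another and from the ends of the cell. It is *aligned with opponent $j$ at time $t$* if the values of $\psi_{ij}(t,\cdot)$ on its blocks are at distance at least $(\kappa+1)\lambda_s$ from the intervals owned by $j$.

For a suitable $C_0$ independent of $G$, and all large $G$, aligned formations exist at any time and for any position of the cell. Indeed, $\psi_{ij}$ changes at unit rate along the cell and by $O(G^2\lambda_s)$ across it. The cell therefore contains $G-O(1)$ usable stretches of length $(\alpha_{i,s}G^3-O(G^2))\lambda_s$. Each stretch holds $\alpha_{i,s}G^2-O(G)$ blocks.

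Blocks fill the fraction $K_{i,s}/G^3$ of a cell. We take $G$ large enough that every $K_{i,s}$ is positive and
$$\mu_i:=\prod_{s=1}^m\frac{K_{i,s}}{G^3}>\rho_i\qquad\text{for all }i.\tag{2}$$

### C. The coordination algorithm

**Algorithm 1 (Nested polling).**

1. Tile the level-1 columns with cells that move at unit speed. Each cell keeps one formation forever, aligned at time zero with its opponent if it has one.
2. For $s=1,\dots,m-1$, tile each level-$s$ block with level-$(s+1)$ cells that move rigidly with it. Treat each such cell as follows.
   - The cell is *near* a round-$(s+1)$ opponent when its center is within $\lambda_s/4$ of a level-$s$ block of that opponent.
   - Consider the times at which the cell is near some opponent, and link two of them if they differ by less than $\lambda_s/6$. The closed interval spanned by a connected class is an *engagement*.
   - During an engagement, hold a formation that is aligned with the opponent at the start of that engagement.
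   - Between engagements, pass from one formation to the next by smooth convex interpolation over a time $\lambda_s/6$, keeping the blocks in order. At all other times, hold the formation.
3. Tile the level-$m$ blocks with *slots* of size $1\times w$. Let $\eta$ be the supremum of $|v-1|$ over all slot speeds $v$. Slow the entire motion down by the factor $1+\eta$.
4. Whenever the front of a slot reaches the entrance of its lane, place the first waiting vehicle, if any, in that slot.

Only Step 4 depends on the arrivals, and it uses no knowledge of the future.

## IV. Analysis

### A. Safety and performance

The following lemma is proved in Appendix A.

**Lemma IV.1.** Suppose $\sum_i\rho_i<1$. There are $G$ and $A$ such that (2) holds and, for all large $R$, the motion built in Steps 1 and 2 has these properties.

1. Every engagement is bounded and involves a single opponent, so that Step 2 is well defined.
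2. Two distinct level-$s$ blocks are always at least $\lambda_s$ apart if they lie in the same column, or if they belong to different roads of the same level-$s$ group.
3. All speeds are $1+O(1/R)$, and all accelerations are $O(1/R)$.

**Theorem IV.2 (Safety and performance).** Suppose $\sum_i\rho_i<1$, and let $m=\lceil\log_2k\rceil$ and $R=\lceil n^{1/m}\rceil$. For all large $n$, Algorithm 1 is safe, obeys the differential constraints, and satisfies
$$\bar D\le Cn^{1-1/m}.$$

*Proof.* All roads belong to one level-$m$ group. Hence the slots are disjoint by Lemma IV.1, and slowing the clock preserves this. We have $\eta=O(1/R)$. For large $n$, the final speeds lie in $[0,1]$ and the accelerations are below $a_{\max}$.

Let $\Lambda=G^4\lambda_1=O(R^{m-1})$ be the length of a level-1 cell. Before the slowdown, such a cell moves at unit speed and permanently carries $\mu_i\Lambda$ slots in each of its lanes. After the slowdown, a slot therefore traverses the road in time at most $(1+\eta)(2L+\Lambda)$. Moreover, successive slots of a lane reach its entrance within $2\Lambda$ of successive points of a grid with spacing $(1+\eta)/\mu_i$.

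Feed the arrivals of this lane to an $M/D/1$ queue whose service time is that spacing. By (2), its load is bounded away from one for large $n$, so its mean waiting time is $O(1)$. To a customer who starts service at time $t$, assign the slot of the first grid point after $t+2\Lambda$. These slots are distinct, and each reaches the entrance after its vehicle has arrived. Step 4 does at least as well as this assignment. Thus
$$\bar D=O(1+\Lambda+\eta L)=O(R^{m-1}+n/R)=O(n^{1-1/m}).\qquad\square$$

### B. An assumption on the headings

Let $d_{ij}=|u_i-u_j|$ be the relative speed of roads $i$ and $j$.

**Assumption IV.3 (Generic headings).** The numbers $d_{ij}$, $i<j$, are multiplicatively independent. That is, $\prod_{i<j}d_{ij}^{\,c_{ij}}=1$ with integers $c_{ij}$ only if all $c_{ij}$ vanish.

**Proposition IV.4.** Assumption IV.3 holds for almost every $(\theta_1,\dots,\theta_k)$.

*Proof.* Square a nontrivial relation and clear denominators. This gives an equation between two trigonometric polynomials. If $c_{ij}\ne0$, the equation fails when $u_i=u_j$ and no other headings coincide. It therefore holds only on a null set, and there are countably many relations. $\square$

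### C. Main theoretical results: lower bounds for all policies

We prove the lower bounds for a larger class of policies. A *relaxed policy* may be randomized and may know all arrivals in advance. It may translate each vehicle, without rotating it, along any Lipschitz path $x(t)$ with $|\dot x|\le1$ from the entrance of its lane to the exit of that lane. The *deviation* of a vehicle of road $i$ is
$$\Delta=(\text{time in the queue})+\int|\dot x(t)-u_i|\,dt,$$
where the integral runs from entry to removal. The mean deviation $\bar\Delta$ is defined like $\bar D$. For a vehicle that stays in its lane, $\Delta=D$.

For a probability vector $g$, put $\Phi(g)=\sum_ig_i^3$. We regard $\Phi(g)^{-1/2}$ as the effective number of roads in $g$. It equals $k$ for the uniform vector.

**Theorem IV.5 (Lower bound).** Let $\bar\rho$ be a probability vector and $m\ge2$ an integer. Suppose that one of the following holds.

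- **(a)** $m=2$, and $\bar\rho$ has at least three positive entries.
- **(b)** Assumption IV.3 holds, and $\Phi(\bar\rho)^{-1/2}>2(3+\sqrt3)^{m-2}$.
- **(c)** Assumption IV.3 holds, $m=3$, $k=8$, and $\bar\rho$ is uniform.

Then there is $c>0$ such that, whenever $\max_i|\rho_i-\bar\rho_i|\le c$ and $n\ge1/c$, every safe relaxed policy satisfies
$$\bar\Delta\ge c\,n^{1-1/m}.$$

The proof uses a limiting description of traffic that fills space and moves at full speed. Let $F\subset\mathbb R$ be the countable field generated by the numbers $\cos(\theta_i/2)$ and $\sin(\theta_i/2)$. Let $V_i=(1,u_i)\in F^3$ be the space-time direction of road $i$. Three points of a circle are never collinear, so any three of the $V_i$ are linearly independent.

**Definition IV.6 (Pattern).** Let $W$ be a countable vector space over $F$. Let $\Gamma=W^3$ act ergodically, by measure-preserving maps, on a standard probability space. A *pattern* is a random probability vector $g=(g_1,\dots,g_k)$ on this space such that each $g_i$ is invariant under
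$$\Gamma_i=\{hV_i:h\in W\}.$$
We write $\bar g=\mathbb Eg$ for its mean.

The next three lemmas are proved in Appendices B, C and D.

**Lemma IV.7.** Let $\bar\rho$ be a probability vector and $m\ge2$. Suppose a sequence of safe relaxed policies has $n\to\infty$, $\rho\to\bar\rho$ and $\bar\Delta=o(n^{1-1/m})$. Then there are random probability vectors $g^0,\dots,g^{m-1}$ with $g^0\in\{0,1\}^k$ and $g^{m-1}=\bar\rho$, such that the law of each pair $(g^s,g^{s+1})$ is a mixture of laws of pairs $(g,\bar g)$, with $g$ a pattern.

**Lemma IV.8.** If a pattern takes values in $\{0,1\}^k$, then its mean has at most two positive entries.

**Lemma IV.9.** Under Assumption IV.3, every pattern satisfies
$$\mathbb E\Phi(g)\le b^2\,\Phi(\bar g)$$
with $b=3+\sqrt3$. If $k=8$, this holds with an absolute constant $b<4$.

*Proof of Theorem IV.5.* If no such $c$ exists, there is a sequence as in Lemma IV.7. By Lemma IV.8, the vector $g^1$ almost surely has at most two positive entries. In case (a) we have $g^1=\bar\rho$, which is a contradiction.

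In the other cases, note that $\Phi(g^1)\ge1/4$. Applying Lemma IV.9 to the remaining $m-2$ steps gives
$$\tfrac14\le\mathbb E\Phi(g^1)\le b^{2(m-2)}\,\Phi(\bar\rho).$$
Hence $\Phi(\bar\rho)^{-1/2}\le2b^{m-2}$, which contradicts (b). In case (c) it gives $8\le2b<8$. $\square$

**Theorem IV.10 (Optimal delay in heavy traffic).** Fix $k\ge3$ headings, and let $\rho_i=\varrho/k$, where $\varrho<1$ is fixed and sufficiently close to one. Let $D^*$ be the infimum of $\bar D$ over the safe policies of Section II. As $n\to\infty$, the following hold.

1. If $k=3$ or $k=4$, then $D^*=\Theta(n^{1/2})$.
2. If $k=8$ and Assumption IV.3 holds, then $D^*=\Theta(n^{2/3})$.
3. If Assumption IV.3 holds and $m_-=1+\lceil\log_5(k/2)\rceil$, then
$$c\,n^{1-1/m_-}\le D^*\le C\,n^{1-1/\lceil\log_2k\rceil}.$$
4. Under the same assumption, every safe relaxed policy has $\bar D\ge c\,n^{1-2/m_-}$.

*Proof.* Claims 1–3 follow from Theorems IV.2 and IV.5, because $\Delta=D$ within a lane and $2(3+\sqrt3)^{m_--2}\le2\cdot5^{m_--2}<k$.

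For claim 4, the speed bound gives $|\dot x-u_i|^2\le2(1-\dot x\cdot u_i)$. The integral of $1-\dot x\cdot u_i$ over the trip is at most $D$, and the trip lasts at most $2L+D$. By the Cauchy–Schwarz inequality,
$$\Delta\le D+\sqrt{2D(2L+D)}\le3D+2\sqrt{LD}.$$
Jensen's inequality gives $\bar\Delta\le3\bar D+2\sqrt{L\bar D}$, and Theorem IV.5 completes the proof. $\square$

## V. Conclusions

We considered wide intersections of $k$ straight roads with unlimited entry queues. Nested polling achieves sublinear delay at every load below capacity. For equal loads close to capacity, its order of delay is optimal for three or four roads, and for eight roads with generic headings. For such loads and any number of generic headings, it achieves the best possible gap between the delay exponent and one, up to an absolute constant factor. None of the exponents in our bounds depends on the acceleration limit, which parallels the finding of [1].

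Two questions remain. One is whether Lemma IV.9 holds with $b=2$. If so, the exponent in Theorem IV.2 is optimal for every $k$, for generic headings and equal loads close to capacity. The other is how far below capacity the lower bounds persist.

## Appendix

In Appendices B–D, $T_\gamma$ denotes the action of a group element $\gamma$ on functions. We use standard facts about measure-preserving actions of countable abelian groups: the ergodic decomposition, the mean ergodic theorem along Følner sequences, and the following two.

- In an ergodic system, each eigenvalue is simple and has an eigenfunction of modulus one. The projection onto the closed span of the eigenfunctions is a conditional expectation that commutes with the action.
- (Wiener's lemma.) If $f$ is orthogonal to all eigenfunctions, the Følner averages of $|\langle f,T_\gamma f\rangle|^2$ tend to zero.

### A. Proof of Lemma IV.1

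Choose $c_0>0$ such that $|\sin(\theta_i-\theta_j)|\ge2c_0$ and $1-u_i\cdot u_j\ge2c_0$ for all $i\ne j$. Fix $G$ as in Section III, so large that also
$$(wG^2-2)/2>(G+1)/c_0+1.\tag{3}$$
Put $\epsilon_s=\lambda_{s+1}/\lambda_s$, so that $\epsilon_s=O(1/R)$ and $\epsilon_{s+1}=A\epsilon_s$.

We prove the lemma by induction on $s$. We also show that the speeds of level-$s$ blocks differ from one by at most
$$\eta_s=C_1\sum_{s'<s}\epsilon_{s'},$$
where $C_1$ does not depend on $A$ or $R$. We take $R$ large enough that $\eta_s\le c_0/2$. All relative speeds are then at most $3$.

At level 1, all speeds equal one, so aligned formations stay aligned. This gives the required separation. Now assume the claims at level $s$, and follow the center of a level-$(s+1)$ cell of road $i$.

*Each engagement has one opponent.* The opponents of $i$ lie in one level-$s$ group, so blocks of different opponents are at least $\lambda_s$ apart. When the cell is near one opponent, its center is at least $3\lambda_s/4$ from the blocks of the others. At least $\lambda_s/6$ time units therefore separate any two times at which it is near different opponents.

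*Engagements are short.* Fix an opponent $j$. The center moves across the lanes of $j$ in a fixed direction, at a rate between $c_0$ and $2$. In any period of length $2wG^2\lambda_s/c_0$, it crosses a whole level-$s$ column of $j$. During this crossing, it spends an interval of length at least $(wG^2-2)\lambda_s/2$ at distance at least $\lambda_s$ from all other columns of $j$.

Extend the blocks of this column by $\lambda_s/4$ at both ends. The center falls back relative to each block at a rate between $c_0$ and $3$. It stays in one extended block for at most $(G+1)\lambda_s/c_0$ time units, and then needs at least $\lambda_s/6$ to reach the next. By (3), the crossing contains an open interval of length $\lambda_s/6$ during which the cell is not near $j$. No engagement with $j$ can bridge this interval. Thus engagements last at most $C_1\lambda_s$, provided $C_1\ge2wG^2/c_0$.

*Speeds and accelerations.* A change of formation moves each block by at most $G^4\lambda_{s+1}$ within its cell, in time $\lambda_s/6$. For suitable $C_1$, this changes its speed by at most $C_1\epsilon_s$. It changes its acceleration by $O(\epsilon_s/\lambda_s)$.

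*Separation.* Convex interpolation preserves the gaps required of a formation. This separates blocks in the same column. Blocks of different roads in the same level-$s$ group are separated by the induction hypothesis.

It remains to treat opponents $i$ and $j$. Fix $A\ge C_1^2+1$. During an engagement, the blocks of a cell move rigidly with the surrounding level-$s$ block. At each of their points, $\psi_{ij}$ therefore drifts by at most
$$\eta_s\cdot C_1\lambda_s\le\frac{C_1^2\epsilon_s\lambda_s}{A-1}\le\lambda_{s+1}.$$
A margin of $\kappa\lambda_{s+1}$ thus remains throughout the engagement.

Suppose that level-$(s+1)$ blocks of $i$ and $j$ were closer than $\lambda_{s+1}$. Their cells have diameter $O(\lambda_s/R)$, so for large $R$ each cell would be near the other road. Both would then be in an engagement. The values of $\psi_{ij}$ on the two blocks would differ by at least $2\kappa\lambda_{s+1}$, which forces a distance of at least $2\lambda_{s+1}$. This contradiction completes the induction. $\square$

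### B. Proof of Lemma IV.7

*Three estimates.* Extend each trajectory of road $i$ before entry and after removal, with constant velocity $u_i$. Let $\chi_i(t,x)$ be the number of vehicles of road $i$ that cover $x$ at time $t$. For large $n$, the extensions stay outside the disk of radius $nw/2$. In that disk, safety gives $\sum_i\chi_i\le1$.

Let $Z$ be uniform on $[H/2,3H/4]\times\{|x|\le nw/4\}$, independently of the traffic. For a function $\phi(t,x)$, let $M_S\phi(t,x)$ be the average of $\phi(t,\cdot)$ over the square $x+[0,S]^2$. We claim that, for $h\in\mathbb R$ and $1\le S=o(n)$,
$$\mathbb E|\chi_i(Z+hV_i)-\chi_i(Z)|\le C|h|\bar\Delta/n,\tag{4}$$
$$\mathbb E|M_S\chi_i(Z+hV_i)-M_S\chi_i(Z)|\le C|h|\bar\Delta/(nS),\tag{5}$$
$$\mathbb E|M_S\chi_i(Z)-\rho_i|\le C(\bar\Delta+1)/S.\tag{6}$$

Compare each vehicle with a *nominal copy* that enters on arrival and moves with velocity $u_i$. The displacement $e(t)$ between the two has modulus and total variation at most $\Delta$. Hence
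$$\int|e(t+h)-e(t)|\,dt\le|h|\Delta.$$
Translating a vehicle by a vector $e$ changes its indicator by at most $C|e|$ in $L^1(\mathbb R^2)$. It changes the $M_S$-average of the indicator by at most $C\min(1,|e|/S)$. The expected sum of all deviations is $O(nH\bar\Delta)$, and the range of $Z$ has volume of order $n^2H$. This proves (4) and (5).

A vehicle and its nominal copy spend a total time of at most $4L+\Delta$ in the disk. Replacing one by the other changes $M_S\chi_i$, in $L^1$ of the range of $Z$, by at most
$$C(4L+\Delta)\min(1,\Delta/S)\le C'n\Delta/S.$$
For the nominal copies, the average over the square at $Z$ is a Poisson sum with mean $\rho_i$ and terms at most $w/S^2$. Its variance is at most $\rho_iw/S^2$. This proves (6).

*The limit.* Put $S_s=n^{s/m}$. Let $W$ be the vector space over $F$ with basis $\mathbf e_{s,a}$, where $1\le s\le m-1$ and $a\in\mathbb N$. Let $W_s$ be the span of the basis vectors whose first index is at most $s$, with $W_0=\{0\}$.

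Take variables $\tau_{s,a}$ uniform on $[0,1]$, independent of one another and of everything else. Define an $F$-linear map $\pi:W\to\mathbb R$ by $\pi(\mathbf e_{s,a})=S_s\tau_{s,a}$, and apply it coordinatewise on $W^3$. Consider the process
$$X_i(\gamma)=\min\{1,\chi_i(Z+\pi\gamma)\},\qquad\gamma\in W^3.$$
It takes values in a compact metrizable space, so its law converges along a subsequence.

For fixed $\gamma$, we have $|\pi\gamma|=O(S_{m-1})=o(n)$. The truncation is therefore eventually inactive. Also, shifting $Z$ by $\pi\gamma$ changes its law by $o(1)$ in total variation. Thus the limit process is stationary under $W^3$ and satisfies $\sum_iX_i(0)\le1$.

In the limit, let $\mathbb E_s$ be the conditional expectation given the $W_s^3$-invariant sets. Define
$$g^s=\mathbb E_sX(0).$$

*A criterion.* Let $\phi$ be an affine combination of finitely many coordinates $X_i(\gamma)$. Before the limit, it equals $\phi_n(Z)$ for a bounded random field $\phi_n$ that involves finitely many of the $\tau$'s. We claim that, for $s\ge1$,
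$$\mathbb E|M_{S_s}\phi_n(Z)|\to0\quad\Longrightarrow\quad\mathbb E_s\phi=0.\tag{7}$$

Put $\gamma_a=(0,\mathbf e_{s,2a},\mathbf e_{s,2a+1})$. For large distinct $a,a'$, the shifts $\pi\gamma_a$ and $\pi\gamma_{a'}$ are uniform on $\{0\}\times[0,S_s]^2$. They are independent of each other and of $(\phi_n,Z)$. Hence
$$\mathbb E\big[\phi_n(Z+\pi\gamma_a)\,\phi_n(Z+\pi\gamma_{a'})\big]=\mathbb E\big[(M_{S_s}\phi_n(Z))^2\big]\to0 .$$
In the limit, these functions $T_{\gamma_a}\phi$ are pairwise orthogonal, so their averages tend to zero in $L^2$. They all have the conditional expectation $\mathbb E_s\phi$, which proves (7).

*Conclusion.* Since $\bar\Delta=o(S_{m-1})$, estimates (6) and (7) give $g^{m-1}=\bar\rho$. Thus $\sum_iX_i(0)$ has mean one, and so equals one almost surely. Every $g^s$ is therefore a probability vector.

Let $s\le m-2$ and $h\in W_{s+1}$. Then $|\pi h|\,\bar\Delta/(nS_s)\to0$, uniformly in the $\tau$'s. Consider $\phi=X_i(hV_i)-X_i(0)$. We obtain $\mathbb E_s\phi=0$, from (4) if $s=0$, and from (5) and (7) otherwise. Since $\mathbb E_s$ commutes with the action, $g_i^s$ is invariant under $W_{s+1}V_i$.

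Finally, decompose the limit law into ergodic components for $W_{s+1}^3$. On almost every component, $g^s$ is a pattern, and its mean is $\mathbb E_{s+1}g^s=g^{s+1}$. $\square$

### C. Proof of Lemma IV.8

*The structure of patterns.* Let $g$ be any pattern, and let $P_i$ be the conditional expectation onto the $\Gamma_i$-invariant functions. These operators commute. For distinct $i,j,l$, we have $\Gamma=\Gamma_i\oplus\Gamma_j\oplus\Gamma_l$, so ergodicity gives $P_iP_jP_l=\mathbb E$.

For $i\ne j$, put $f_{ij}=P_jg_i-\bar g_i$. This function has mean zero and is invariant under $\Gamma_i+\Gamma_j$. Applying $P_iP_j$ to $\sum_lg_l=1$ gives the first identity below, and applying $P_i$ then gives the second:
$$f_{ij}=-f_{ji},\qquad g_i=\bar g_i+\sum_{j\ne i}f_{ij}.\tag{8}$$
Since $P_jg_i$ and $P_ig_j$ are nonnegative, we also have
$$-\bar g_i\le f_{ij}\le\bar g_j.\tag{9}$$

*Polynomial phases.* For a function $\phi$ of modulus one, write $\partial_\gamma\phi=T_\gamma\phi/\phi$. Say that $\phi$ has *order at most $d$* if $\partial_{\gamma_1}\cdots\partial_{\gamma_d}\phi=1$ for all $\gamma_1,\dots,\gamma_d\in\Gamma$. We claim that if such a $\phi$ is not constant, then $\mathbb E\phi=0$ and no power $\phi^q$ with integer $q\ne0$ is constant.

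For $d\le1$ there is nothing to prove, by ergodicity. For larger $d$ we use induction. Let $\Gamma'$ be the subgroup of those $\gamma$ for which $\partial_\gamma\phi$ is constant.

If $\Gamma'=\Gamma$, then $\phi$ is an eigenfunction with a nontrivial character. Since $\Gamma$ is divisible, all nonzero powers of that character are nontrivial, and the claim follows.

Otherwise, divisibility implies that $\Gamma'$ has infinite index. By induction, translates of $\phi$ by elements of different cosets are orthogonal. They all have the same mean, which must be zero by Bessel's inequality. For $\gamma\notin\Gamma'$, the function $\partial_\gamma(\phi^q)=(\partial_\gamma\phi)^q$ is not constant by induction, so neither is $\phi^q$. This proves the claim.

Applying the claim to all powers shows that a function of finite order is either constant or uniformly distributed on the unit circle.

*Conclusion.* Let $g\in\{0,1\}^k$, and suppose that $\bar g$ has at least three positive entries. Put $\phi_{ij}=\exp(2\pi\sqrt{-1}\,f_{ij})$. By (8), the product $\prod_{l\ne i}\phi_{il}$ is constant. Apply to it one operator $\partial_{\gamma_l}$, with $\gamma_l\in\Gamma_l$, for each $l\ne i,j$. This removes every factor except $\phi_{ij}$.

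Every element of $\Gamma$ is congruent to an element of $\Gamma_l$ modulo $\Gamma_i+\Gamma_j$. Hence $\phi_{ij}$ has order at most $k-2$. By (9), the values of $f_{ij}$ lie in an interval of length $\bar g_i+\bar g_j<1$. So $\phi_{ij}$ is not uniformly distributed and must be constant. The same bound then makes $f_{ij}$ constant, and hence zero.

This holds for all pairs, so $g=\bar g$ by (8). That is impossible for a probability vector with entries in $\{0,1\}$. $\square$

### D. Proof of Lemma IV.9

Fix $i$. Write $f_j=f_{ij}$, and let $\sigma_i^2$ be the variance of $g_i$. In Steps 1–3, all other indices range over the $k-1$ roads different from $i$.

Let $f$ be invariant under $\Gamma_i+\Gamma_j$ and $f'$ under $\Gamma_i+\Gamma_l$, with $j\ne l$. Then $\mathbb Eff'=\mathbb E[(P_lf)f']=\mathbb Ef\,\mathbb Ef'$. The corresponding $\sigma$-algebras are therefore pairwise independent. By (8),
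$$\sigma_i^2=\sum_j\mathbb Ef_j^2,\qquad\mathbb E(g_i-\bar g_i)^3=\sum_j\mathbb Ef_j^3+Q_i,\qquad Q_i=6\sum_{j<l<r}\mathbb Ef_jf_lf_r .\tag{10}$$
The main task is to prove that
$$Q_i\le\omega\,\sigma_i^3,\tag{11}$$
with $\omega=\sqrt2$ in general and $\omega=\sqrt{93/70}$ for $k=8$. We may assume $k\ge4$, since otherwise $Q_i=0$.

**Step 1: Only eigenfunctions contribute.** We have $\mathbb Ef_jf_lf_r=\mathbb E[f_rP_r(f_jf_l)]$. The mean ergodic theorem and pairwise independence give
$$\|P_r(f_jf_l)\|_2^2=\lim\ \operatorname*{avg}_{\gamma\in\Gamma_r}\ \langle f_j,T_\gamma f_j\rangle\,\langle f_l,T_\gamma f_l\rangle .$$
These identities hold for any bounded real functions with the same invariances.

If $f_j$ is orthogonal to all eigenfunctions, the limit is zero by Wiener's lemma. Here we use that $\langle f_j,T_\gamma f_j\rangle$ depends only on the $\Gamma_r$-component of $\gamma\in\Gamma$. By symmetry, we may replace each $f_j$ in $Q_i$ by its projection onto the span of the eigenfunctions.

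Independence also gives $|\mathbb Ef_jf_lf_r|\le\|f_j\|_2\|f_l\|_2\|f_r\|_2$. We may therefore expand in eigenfunctions term by term.

**Step 2: The resonant triples.** The dual group $\widehat W$ is a vector space over $F$. The characters of $\Gamma$ that are trivial on $\Gamma_i+\Gamma_j$ are $t\xi_j$, where $t\in\widehat W$ and
$$\xi_j=\Big(\cos\tfrac{\theta_i-\theta_j}2,\ -\cos\tfrac{\theta_i+\theta_j}2,\ -\sin\tfrac{\theta_i+\theta_j}2\Big)$$
is normal to $V_i$ and $V_j$. The vectors $\xi_j$ are pairwise linearly independent, and they depend linearly on $(\cos\frac{\theta_j}2,\sin\frac{\theta_j}2)$. Up to scale, the only relation among three of them is
$$\sin\tfrac{\theta_l-\theta_r}2\,\xi_j+\sin\tfrac{\theta_r-\theta_j}2\,\xi_l+\sin\tfrac{\theta_j-\theta_l}2\,\xi_r=0 .$$
Its coefficients have absolute values $d_{lr}/2$, $d_{jr}/2$ and $d_{jl}/2$.

A *mode* is a pair $e=(j,\pm t)$ with $t\ne0$, and $j$ is its *index*. Let $a(e)$ be the modulus of the coefficient of $f_j$ at $t\xi_j$, or zero if this character is not an eigenvalue. The sign does not matter, because $f_j$ is real. A *triad* is a set of three modes with distinct indices, of the form
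$$\{(j,\pm d_{lr}t),\ (l,\pm d_{jr}t),\ (r,\pm d_{jl}t)\}.$$
Each triad corresponds to exactly two triples of characters with sum zero.

Put $S=\sum_ea(e)^2$, and let $T$ be the sum over all triads of the product of their three values of $a$. Then
$$2S\le\sigma_i^2,\qquad Q_i\le12\,T.\tag{12}$$

**Step 3: Counting.** A mode $e=(l,\pm t)$ lies in exactly one triad for each pair $\{p,r\}$ of other indices. The member of that triad with index $p$ is
$$e^{pr}=\big(p,\ \pm(d_{lr}/d_{pr})\,t\big).$$
Put $B(e)=\sum_{\{p,r\}}a(e^{pr})a(e^{rp})$. Then $3T=\sum_ea(e)B(e)$, so
$$9T^2\le S\sum_eB(e)^2.\tag{13}$$

We expand $B(e)^2$, abbreviating $a_{pr}=a(e^{pr})$. The square terms are $a_{pq}^2a_{qp}^2$. Fix $\delta\in[0,1]$. If two triads at $e$ share a further index $r$, we bound their cross term by
$$2a_{pr}a_{rp}a_{qr}a_{rq}\le\tfrac\delta3\,a_{pr}^2a_{qr}^2+(1-\delta)\big(a_{pr}^2a_{rq}^2+a_{qr}^2a_{rp}^2\big)+3\delta\,a_{rp}^2a_{rq}^2 .$$
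If they share no further index, we use
$$2a_{pr}a_{rp}a_{qr'}a_{r'q}\le\tfrac12\big(a_{pr}^2+a_{rp}^2\big)\big(a_{qr'}^2+a_{r'q}^2\big).$$
Both bounds follow from the inequality of arithmetic and geometric means.

We have now bounded $\sum_eB(e)^2$ by a weighted sum of products $a(e_1)^2a(e_2)^2$. In each product, the frequency $\pm t$ of $e_2$ is a positive multiple of that of $e_1$. The table lists these ratios, with $l$ the index of $e$ and different letters denoting different indices. The last column bounds how often a given unordered pair of modes occurs in that row.

| Row | Pair $(e_1,e_2)$ | Ratio | Coefficient | Occurrences |
|---|---|---|---|---|
| 1 | $(e^{pq},e^{qp})$ | $d_{pl}/d_{ql}$ | $1$ | $1$ |
| 2 | $(e^{pr},e^{qr})$ | $d_{pr}/d_{qr}$ | $\delta/3$ | $k-4$ |
| 3 | $(e^{pr},e^{rq})$ | $d_{pr}d_{lq}/(d_{lr}d_{qr})$ | $1-\delta$ | $2$ |
| 4 | $(e^{rp},e^{rq})$ | $d_{pr}d_{lq}/(d_{lp}d_{qr})$ | $3\delta$ | $1$ |
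| 5 | $(e^{pr},e^{qr'})$ | $d_{pr}d_{lr'}/(d_{lr}d_{qr'})$ | $1/2$ | $1$ |

To check the last column, note that an ordered pair of modes determines its ratio, because $\widehat W$ is a vector space. By Assumption IV.3, it determines the ratio as a formal monomial in the $d$'s. Once all the indices are known, $e$ is recovered from $e_1$.

- In rows 1, 4 and 5, the monomial and the indices of the two modes determine all remaining indices.
- In row 2 they determine $r$, which leaves $k-4$ choices for $l$.
- In row 3 they determine the set $\{l,q\}$, which leaves two choices.

Reversing the pair in row 1, 2, 4 or 5 only renames the indices of the same term. The reverse of a pair in row 3 cannot occur in row 3, since the exponent of $d_{pr}$ would be $-1$.

Rows 1 and 2 may contain the same pair, but no other two rows can. Indeed, only row 4 has two modes with the same index. Rows 3 and 5 have four factors, whereas rows 1 and 2 have two. Of rows 3 and 5, only row 3 contains the factor $d$ that joins the indices of the two modes.

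Thus a pair of modes with the same index receives weight at most $3\delta$. A pair with different indices receives weight at most
$$\nu=\max\{1+(k-4)\delta/3,\ 2(1-\delta)\}.$$
Let $S_p$ be the contribution to $S$ of the modes with index $p$. No mode is paired with itself, so
$$\sum_eB(e)^2\le\frac\nu2\Big(S^2-\sum_pS_p^2\Big)+\frac{3\delta}2\sum_pS_p^2 .$$

With $\delta=0$, the right-hand side is at most $S^2$. For $k=8$, take $\delta=3/10$, so that $\nu=7/5$. There are seven indices, so $\sum_pS_p^2\ge S^2/7$ and
$$\sum_eB(e)^2\le\frac7{10}S^2-\frac14\sum_pS_p^2\le\frac{93}{140}S^2 .$$
In both cases, $\sum_eB(e)^2\le\omega^2S^2/2$. Now (12) and (13) give $Q_i\le\omega(2S)^{3/2}\le\omega\sigma_i^3$, which is (11).

**Step 4: Summing over the roads.** Since $f_{ij}=-f_{ji}$, the terms $\mathbb Ef_{ij}^3$ in (10) cancel when we sum over $i$. Hence
$$\mathbb E\Phi(g)\le\Phi(\bar g)+3\sum_i\bar g_i\sigma_i^2+\omega\sum_i\sigma_i^3 .\tag{14}$$
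From now on we omit the roads with $\bar g_i=0$, for which $g_i=0$. Since $g_i\ge0$, the Cauchy–Schwarz inequality gives
$$\mathbb Eg_i^3\ge\frac{(\mathbb Eg_i^2)^2}{\bar g_i}=\bar g_i^3+2\bar g_i\sigma_i^2+\frac{\sigma_i^4}{\bar g_i}.\tag{15}$$

Define $z\ge0$ by $\sum_i\sigma_i^4/\bar g_i=z^4\,\Phi(\bar g)$. By Hölder's inequality,
$$\sum_i\bar g_i\sigma_i^2\le z^2\,\Phi(\bar g),\qquad\sum_i\sigma_i^3\le z^3\,\Phi(\bar g).$$
Comparing (14) with (15) yields $z^4\le z^2+\omega z^3$. Thus $z\le z_0$, where $z_0$ is the positive root of $z_0^2=1+\omega z_0$. Substituting in (14), we obtain
$$\mathbb E\Phi(g)\le(1+3z_0^2+\omega z_0^3)\,\Phi(\bar g)=(1+z_0^2)^2\,\Phi(\bar g).$$

The lemma therefore holds with $b=1+z_0^2$. For $\omega=\sqrt2$, we have $z_0^2=2+\sqrt3$ and $b=3+\sqrt3$. For $k=8$, we have $\omega^2=93/70<4/3$, so $z_0<\sqrt3$ and $b<4$. $\square$
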